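# Data-driven oracle rates for rare, well-separated subgroups in high-dimensional heterogeneity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised heterogeneity analysis looks for subgroups that follow different regression models, and some subgroups may be rare. For penalized fusion with model averaging, He et al. (2020) show that an oracle estimator, which knows the memberships, is one of the local minimizers. Their theory does not identify that minimizer, and it needs one covariate block to contain all signals. In this article, we attain the oracle rate from the data, without such a block. With $K$ subgroups and $s_0$-sparse coefficients in dimension $p$, our estimator recovers $K$ and has error of order $\sigma\sqrt{\{s_0\log(ep/s_0)+\log K\}/n_k}$ for a subgroup of size $n_k$. We assume identically distributed sub-Gaussian covariates with a small-ball property, and independent errors with a common unknown sub-Gaussian law. A bound $\sigma$ on the noise scale and a lower bound $m$ on the subgroup sizes are given. The bound $m$ must exceed a multiple of $Ks_0\log(eKp/s_0)$, and the subgroups must be separated by a multiple of $\sigma K\sqrt{\log(en/m)}$. A lower bound, for at least $2K$ active covariates and separation at least $\sigma$, matches this order when $K$ is bounded or $K\le (n/m)^{1-c}$. When one block contains all signals, we also select a local minimizer of the fusion objective whose subgroup coefficients have the oracle rate. The procedure uses exhaustive search.

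**KEYWORDS** heterogeneity, minimax separation, oracle rate, penalized fusion, rare subgroups

## 1 | INTRODUCTION

Patients with the same cancer can differ in how their outcomes depend on imaging or molecular features. Supervised heterogeneity analysis describes these differences by giving each latent subgroup its own regression model. Rare subgroups are of particular interest. They are also hard to estimate, because a small fraction of a large subgroup can outnumber all their members.

One popular technique is penalized fusion (Ma and Huang, 2017). He et al. (2020) extend it to high dimensions by splitting the covariates into blocks of size $d$ and averaging the blockwise fits. Their Theorem 1 states that, with probability tending to one, some local minimizer equals the oracle estimator. Its error is $O_p(\sqrt{d/n_{\min}})$, where $n_{\min}$ is the smallest subgroup size. Their Theorem 2 concentrates the weights on fitted blocks, meaning blocks that contain all signals, and such a block is assumed to exist. The minimizer in these results is defined through the true memberships, so the rate is not established for any statistic. The same applies to Ma et al. (2020), who also require $n_{\min}\gg\sqrt{Kdn\log n}$.

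Another technique is finite mixture regression (Khalili and Chen, 2007; Städler et al., 2010; Khalili et al., 2026). The closest result to ours is that of Kwon and Caramanis (2020a). They analyze EM with Gaussian covariates and errors, known $K$, and a good initial value. Let $\varrho$ be the ratio of the largest to the smallest subgroup proportion. They need separation of order $\sigma K\varrho\log^2(K\varrho)$ and obtain error $\sigma\sqrt{Kd/n_{\min}}$, up to logarithms. Zilber and Nadler (2023) treat imbalance directly, with a guarantee for two subgroups, bounded symmetric errors, and infinitely many observations. Cao et al. (2027) learn the joint distribution of a Gaussian regression mixture in polynomial time without separation, which is a different goal from estimating coefficients at the oracle rate. For Gaussian location mixtures, root-logarithmic separation is known to suffice (Regev and Vijayaraghavan, 2017; Kwon and Caramanis, 2020b). Gadat et al. (2020) study vanishing proportions in two-component location mixtures.

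In this article, we replace the existence statement of He et al. by a guarantee for an estimator. The results hold under the sub-Gaussian, small-ball, size, and separation conditions of Section 2.3.

* The estimator needs no initial value, no knowledge of $K$, and no fitted block. Each subgroup is estimated at the rate set by its own size, and the required size does not grow with $n$.
* For a common unknown error law and $m\asymp n_{\min}$, the required separation is at most of order $\sigma K\sqrt{\log(eK\varrho)}$. Relative to Kwon and Caramanis (2020a), the dependence on imbalance drops from linear to root-logarithmic. The factor $Kd$ in the squared error becomes $d+\log K$.
* A lower bound in dimension $d\ge2K$ shows that the separation cannot be reduced by more than a factor of order $\sqrt{\log(eK)}$. It matches up to constants when $K$ is bounded or $K\le(n/m)^{1-c}$.

These gains are statistical. We do not provide an efficient algorithm.

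## 2 | METHODS

### 2.1 | Estimation without memberships

Let $\mathcal G_1,\ldots,\mathcal G_K$ be a fixed unknown partition of $\{1,\ldots,n\}$, with $K\ge2$ and $n_k=|\mathcal G_k|$. The model is
$$y_i=x_i^{\mathrm T}\alpha_k+\epsilon_i,\qquad i\in\mathcal G_k,\quad x_i\in\mathbb R^p,$$
and the separation is $b_n=\min_{k\ne l}\|\alpha_k-\alpha_l\|$.

Let $A_1,\ldots,A_B\subset\{1,\ldots,p\}$ be candidate sets of size at most $d$. They may be disjoint blocks, or they may overlap. Write $\mathcal S$ for the vectors supported on one candidate, and $\mathcal V$ for those supported on a union of at most three candidates. Let $\mathcal F$ be the class of mean-zero laws with $\int e^{z^2}dF(z)\le2$.

The inputs are a size bound $m\le n_{\min}$ and the constants $\sigma,\kappa$ in the conditions below. We divide the responses by $\sigma$ and describe the procedure for $\sigma=1$. Set
$$\ell=\log(en/m),\qquad \tau=30\sqrt\ell,\qquad L=c_L\sqrt\ell,\qquad R=20\kappa,$$
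where $c_L\ge30$ is a constant.

**Step 1:** Assign each subject to $I_1$ or $I_2$ by an independent fair coin.

**Step 2:** Cover $I_1$ with as few regression bands as possible. This gives $\widehat K$ and pilot estimates $\tilde\alpha_k$.

**Step 3:** On $I_2$, estimate the coefficients jointly with the proportions and the error law, giving $\widehat\alpha_k$. Assign each of the $n$ subjects to the fitted model with the smallest absolute residual.

**Step 4 (when one of several disjoint blocks is fitted):** Select a block and a local minimizer of its fusion objective.

#### 2.1.1 | Details of Step 2

The band of $\beta$ is $\{i:|y_i-x_i^{\mathrm T}\beta|\le L\}$. Given a list of vectors in $\mathcal S$, the core of a vector consists of the subjects of $I_1$ in its band and in no other band. The list is *admissible* if

1. at most $m/400$ subjects of $I_1$ lie in no band; and
2. for each $\beta$ in the list, at least half of its core satisfies $|y_i-x_i^{\mathrm T}\beta|\le3$.

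Let $\tilde\alpha_1,\ldots,\tilde\alpha_{\widehat K}$ be a shortest admissible list, and let $\tilde n_k$ be the core sizes.

#### 2.1.2 | Details of Step 3

Write $\mathbb P$ for the average over $I_2$. A trial parameter $\vartheta'=(\pi',\alpha',F')$ consists of a probability vector $\pi'$, vectors $\alpha_k'\in\mathcal S$ with $\|\alpha'_k-\tilde\alpha_k\|\le R$, and a law $F'\in\mathcal F$.

The first part of the criterion compares local moments. Let $Z$ be an independent standard normal variable and define
$$f_0(t)=\min\{1,(2-|t|/L)_+\},\qquad f_1(t)=\operatorname{sgn}(t)\min\{|t|,(2L-|t|)_+\}.$$
For $j\in\{0,1\}$, put $\psi_j(t)=\mathrm Ef_j(t+Z)$ and
$$w_k(x)=1\{|x^{\mathrm T}(\tilde\alpha_l-\tilde\alpha_k)|\ge3L\text{ for all }l\ne k\},$$
$$\Psi_{jk}(x;\vartheta')=\sum_l\pi'_l\int\psi_j\{x^{\mathrm T}(\alpha'_l-\tilde\alpha_k)+z\}\,dF'(z),$$
$$S_{jk}(\vartheta')=\sup_{v\in\mathcal V,\ \|v\|=1}\left|\mathbb P\left[w_k(x)(x^{\mathrm T}v)^j\{\psi_j(y-x^{\mathrm T}\tilde\alpha_k)-\Psi_{jk}(x;\vartheta')\}\right]\right|.$$

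The second part fits the tails of the error law. For $s=\pm1$ and complex $\zeta$, define
$$t_s'(x)=\max_l s\,x^{\mathrm T}\alpha_l',\qquad \mu_s'(x,\zeta)=\sum_l\pi'_le^{\zeta\{sx^{\mathrm T}\alpha'_l-t'_s(x)\}},\qquad M'(\zeta)=\int e^{\zeta z}dF'(z),$$
$$U_s(\zeta;\vartheta')=\mathbb P\left[\overline{\mu'_s}\,\{e^{\zeta(sy-t'_s)}-M'(s\zeta)\mu'_s\}\right],$$
$$W(\vartheta')=\sum_{s=\pm1}\int_{\tau/2}^{3\tau/2}\!\int_{\mathbb R}\frac{|U_s(\rho+\mathrm i\omega;\vartheta')|}{1+\omega^2}\,d\omega\,d\rho .$$
Let $\Theta$ consist of the trial parameters satisfying
$$\mathbb P\exp\{3\tau(sy-t'_s)_+\}\le3e^{5\tau^2},\qquad s=\pm1.\tag{1}$$
The estimate $\widehat\vartheta=(\widehat\pi,\widehat\alpha,\widehat F)$ is any point of $\Theta$ that minimizes, to within $1$,
$$\mathcal L(\vartheta')=\max_{j,k}\frac{nS_{jk}(\vartheta')}{\sqrt{\tilde n_k}}+\sqrt n\,e^{-2\tau^2}W(\vartheta').$$

#### 2.1.3 | Details of Step 4

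Let $\widehat A$ be the block supporting the pilot of largest norm. Set all pilot coordinates outside $\widehat A$ to zero, and run Step 3 with $\widehat A$ as the only candidate. For vectors $\theta_i$ supported on $\widehat A$, the objective of He et al. is
$$Q_n(\theta)=\frac12\sum_i(y_i-x_i^{\mathrm T}\theta_i)^2+\sum_i\sum_{j\in\widehat A}\mathrm p(|\theta_{ij}|,\lambda_1)+\sum_{i<i'}\mathrm p(\|\theta_i-\theta_{i'}\|,\lambda_2).$$
Here $\mathrm p(t,\lambda)$ is the SCAD penalty. It is $\lambda$-Lipschitz, equals $\lambda t$ for $t\le\lambda$, and is constant for $t\ge\gamma\lambda$.

Consider the local minimizers with exactly $\widehat K$ distinct values, labeled $a_1,\ldots,a_{\widehat K}$, whose memberships agree with Step 3 for at least 97% of subjects. Select one that minimizes $\max_k\|a_k-\widehat\alpha_k\|$ to within $n^{-1/2}$.

#### 2.1.4 | Remarks

The weight $w_k$ discards covariate values at which another regression plane is close to plane $k$. The error tails of the other subgroups still leak into band $k$. At our bandwidth this bias can exceed the sampling error, and the term $W$ is included to remove it.

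Setting ambiguous subjects aside and treating subgroups in order of size both appear in Zilber and Nadler (2023). Kitamura and Laage (2018) use conditional moment generating functions to identify regression mixtures. Complex-analytic stability bounds for deconvolution are used by Polyanskiy et al. (2017), among others.

### 2.2 | Computation

Steps 2–4 are global searches, and we claim no polynomial running time. For sparse coefficients, there is evidence of a computational gap even with two subgroups (Arpino and Venkataramanan, 2023). The results below hold for every way of making the choices left open above. If a search set is empty, the output is arbitrary.

### 2.3 | Statistical properties

Fix a confidence parameter $u\ge1$, which the procedure does not use, and put $D=d+\log(BK)+u$.

**C1.** Each $\alpha_k$ belongs to $\mathcal S$. Different subgroups may use different candidates.

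**C2.** The $x_i$ are independent and identically distributed. For some $\kappa\ge1$, every unit $v\in\mathcal V$ satisfies $\mathrm E\exp\{(x_i^{\mathrm T}v)^2/\kappa^2\}\le2$ and $\Pr(|x_i^{\mathrm T}v|\le t)\le\kappa t$ for all $t>0$.

**C3.** The errors are independent of each other and of the covariates. The variables $\epsilon_i/\sigma$ have a common unknown law $F\in\mathcal F$.

**C4.** $b_n\ge C_*\sigma K\sqrt\ell$ and $n_{\min}\ge m\ge C_*K\{d\log(eK)+\log B+u\}$.

Condition C2 holds, for example, for centered Gaussian covariates with covariance eigenvalues bounded away from zero and infinity. Condition C3 requires neither symmetry nor a density.

**Theorem 1.** *There are constants $c_L,C_*,C$, depending only on $\kappa$, such that under C1–C4 the following holds with probability at least $1-C/u$. We have $\widehat K=K$ and, after relabeling,*
$$\|\widehat\alpha_k-\alpha_k\|\le C\sigma\sqrt{\frac{d+\log(BK)+u}{n_k}},\qquad k=1,\ldots,K.$$
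*Moreover, Step 3 classifies at least 97% of every subgroup correctly.*

If the candidates are all sets of size $s_0$, then C1 is ordinary sparsity and no fitted block is needed. In that case $d+\log B\le2s_0\log(ep/s_0)$. Apart from the term $\log K$ for simultaneous coverage, this is the minimax rate of sparse regression with known memberships (Raskutti et al., 2011).

The next result returns to the setting of He et al.

**Theorem 2.** *Assume C1–C4. Suppose that the candidates are disjoint and that one of them, $A_*$, contains all supports. Let $s_0=\max_k\|\alpha_k\|_0$ and*
$$0\le\lambda_1\le\sigma\sqrt{d/(s_0n_{\min})},\qquad C_1\sigma\le\lambda_2<b_n/(2\gamma),$$
*where $C_1$ depends only on $\kappa$. With probability at least $1-C/u$:*

1. *$\widehat A=A_*$, and the oracle estimator is a local minimizer of $Q_n$.*
2. *The local minimizer selected in Step 4 has exactly $K$ distinct values, classifies at least 94% of all subjects correctly, and satisfies*
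$$\max_k\|a_k-\alpha_k\|\le C\sigma\sqrt{(d+\log K+u)/n_{\min}}.$$

A larger separation allows the error law to vary across subgroups.

**Corollary 1.** *In C3, allow each subgroup its own law $F_k\in\mathcal F$. Take $\ell=\log(en)$ in the procedure and in C4. In Step 3, fix $F'$ at the point mass at zero and omit $W$ and (1). Then Theorems 1 and 2 remain valid.*

With centered Gaussian covariates, Corollary 1 also covers an underfitted block analyzed on its own. The residual from the population projection on that block is independent of the block and has a subgroup-specific law. In this application, $\sigma$ must bound the scale of these residuals, and $b_n$ refers to the projected coefficients.

Finally, we show that a separation of the kind in C4 is needed.

**Theorem 3.** *Let $x_i\sim N(0,I_d)$ and $\epsilon_i\sim N(0,\sigma^2)$, all independent. Suppose $K\ge2$, $d\ge2K$, $n\ge2Km$, $m\ge4\log(4K)$, and $b_0\ge\sigma$. Put $\Lambda=\sqrt{\log\{en/(Km)\}}$. For every estimator, there is a configuration of $K$ subgroups with $n_{\min}\ge m$ and $b_n\ge b_0$ on which, with probability at least $1/4$, the Hausdorff distance between the estimated and true coefficient sets is at least*
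$$c\,\sigma\min\left\{1,\sqrt{\frac dm\max\left(1,\frac{\sigma K\Lambda}{b_0}\right)}\right\}.$$
*Here $c>0$ is an absolute constant.*

Thus, under these conditions and with $m/d\to\infty$, no estimator attains the oracle rate uniformly if $b_0=o(\sigma K\Lambda)$. Since $\ell=\Lambda^2+\log K$, this matches C4 when $K$ is bounded or $K\le(n/m)^{1-c}$ for a fixed $c>0$. In all cases the two separations differ by a factor of order at most $\sqrt{\log(eK)}$. Proofs are in the Supporting Information.

## 3 | DISCUSSION

Under C1–C4, the oracle rate for subgroup coefficients is attained from the data, even for subgroups that form an arbitrarily small fraction of the sample. Condition C4 asks for more separation than existence theorems for local minimizers usually do. Theorem 3 shows that some such increase is unavoidable once the estimator must be a statistic.

Several questions remain. We do not recover every membership, and we assume that memberships are unrelated to the covariates. The bounds $m,\sigma,\kappa$ are inputs, and the constants are not optimized. The factor $\sqrt{\log(eK)}$ is unresolved for many subgroups of nearly equal size. It would also be of interest to find conditions under which an efficient algorithm has the same guarantee.

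## SUPPORTING INFORMATION

### S1 | Conventions and uniform bounds

Take $\sigma=1$ and $\eta=1/100$. The constants $c,C$ depend only on $\kappa$ and may change between lines. They do not depend on $c_L$ or $C_*$. We choose $c_L$ large first, and then $C_*$. We repeatedly use
$$\ell\ge1,\qquad K\le n/m\le e^{\ell-1},\qquad m\ge C_*KD.$$
A variable with law in $\mathcal F$ satisfies $\mathrm E|\epsilon|\le1$ and $\mathrm Ee^{a|\epsilon|}\le2e^{a^2/4}$.

The set $\mathcal V$ is a union of at most $B^3$ subspaces of dimension at most $3d$. Fix a $1/2$-net of each unit sphere. These nets have at most $B^35^{3d}\le e^{CD}$ points in total. The supremum of a seminorm over unit vectors in $\mathcal V$ is at most twice its maximum over the nets.

For $J\subset\{1,\ldots,n\}$, put $H(J)=D+|J|\log(en/|J|)$, with $H(\emptyset)=D$. Call the sets $\mathcal G_k\cap I_1$ and $\mathcal G_k\cap I_2$ the halves of $\mathcal G_k$.

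**Lemma 1.** *With probability at least $1-Ce^{-u}$, the following hold.*

*(a) Each half of $\mathcal G_k$ has at least $n_k/4$ members, of which at most a fraction $\eta$ have $|\epsilon_i|>3$.*

*(b) For all nonzero $v\in\mathcal V$, $a\in\{0,1\}$, and $t>0$, the fraction of any half with $|a\epsilon_i+x_i^{\mathrm T}v|\le t$ is at most $2\kappa(t+a)/\|v\|+\eta/K$.*

*(c) For all $J$ and $v\in\mathcal V$, $\sum_{i\in J}(x_i^{\mathrm T}v)^2\le C\|v\|^2H(J)$ and $\sum_{i\in J}\epsilon_i^2\le CH(J)$.*

*Proof.* Part (a) follows from Hoeffding's inequality, $\Pr(|\epsilon_i|>3)\le2e^{-9}$, and C4.

For (b), condition on the split and consider a half of size $N\ge m/4$. By independence and C2,
$$\Pr(|a\epsilon_i+x_i^{\mathrm T}v|\le t)\le\Pr(|x_i^{\mathrm T}v|\le t+a|\epsilon_i|)\le\kappa(t+a)/\|v\|.$$
We use the following consequence of the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class with shatter function $\Pi$, with probability at least $1-\delta$, every set $T$ in the class has empirical frequency at most
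$$2\Pr(T)+4\{\log\Pi(2N)+\log(4/\delta)\}/N.$$
For each subspace, our sets are intersections of two halfspaces in dimension at most $3d+1$. Sauer's lemma gives $\log\Pi(2N)\le3\log B+10d\log(eN/d)$. With $\delta=e^{-u}/K$, C4 makes the second term at most $\eta/K$. Take a union over the $2K$ halves.

For (c), fix $J$ and a unit $v$. Markov's inequality gives $\Pr\{\sum_J(x_i^{\mathrm T}v)^2>\kappa^2t\}\le2^{|J|}e^{-t}$. Take $t=CH(J)$ and sum over the nets, over the at most $(en/j)^j$ sets of size $j$, and over $j$. The errors are treated in the same way. ∎

We record two consequences on this event. Call $\beta\in\mathcal S$ *far from $k$* if $\|\beta-\alpha_k\|\ge b_n/2$. By (b) and C4,
$$\text{a band far from }k\text{ contains at most a fraction }2\eta/K\text{ of either half of }\mathcal G_k.\tag{2}$$

Next, for $v,v'\in\mathcal V$ of norm at most $R$, let
$$J=J(v,v')=\{i:\max(|\epsilon_i|,|x_i^{\mathrm T}v|,|x_i^{\mathrm T}v'|)>L/2\}.$$
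Then
$$|J|\le H(J)\le2D+Cne^{-cL^2}\le\eta m/(4K).\tag{3}$$
To see this, suppose $J$ is nonempty and put $z=\log(en/|J|)$. Part (c) gives $|J|L^2\le C(D+|J|z)$. Hence either $|J|z\le D$ or $z\ge cL^2$. In the second case, $|J|z=enze^{-z}\le ene^{-z/2}$. This proves the middle inequality. The last one follows from $nK/m\le e^{2\ell}$ and the choice of $c_L$ and $C_*$.

### S2 | The pilot estimates

**Lemma 2.** *On the event of Lemma 1, $\widehat K=K$. After relabeling, $\|\tilde\alpha_k-\alpha_k\|\le R$ and $n_k/5\le\tilde n_k\le2n_k$ for every $k$.*

*Proof.* All counts are within $I_1$. Write $N_k=|\mathcal G_k\cap I_1|\ge m/4$.

The true list is admissible. By (3), at most $\eta m/4$ subjects miss their own band. By (2) and Lemma 1(a), core $k$ contains at least $(1-3\eta)N_k$ members of $\mathcal G_k$ with absolute residual at most $3$. Its total size is at most $(1+\eta)N_k$. Hence $\widehat K\le K$.

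If every pilot were far from some $k$, then by (2) at least $(1-2\eta)N_k>m/400$ subjects would be uncovered. So each of the $K$ disjoint open balls of radius $b_n/2$ around the $\alpha_k$ contains a pilot. It follows that $\widehat K=K$, and we may label the pilots so that $\tilde\alpha_l$ is far from every $k\ne l$. By (2) and admissibility, core $k$ contains at least $(1-3\eta)N_k$ members of $\mathcal G_k$.

Order the subgroups so that $N_1\ge\cdots\ge N_K$, and suppose $\|\tilde\alpha_l-\alpha_l\|\le R$ for all $l<k$.

* If $l<k$, a member of $\mathcal G_l$ in core $k$ misses band $l$. By (3), there are at most $\eta N_k/K$ such members.
* If $l>k$, then (2) bounds their number by $2\eta N_l/K\le2\eta N_k/K$.

Core $k$ therefore has at most $2\eta N_k$ members from other subgroups. This gives the bounds on $\tilde n_k$.

By the second admissibility condition, at least $\{(1-3\eta)/2-2\eta\}N_k=0.465N_k$ members of $\mathcal G_k$ satisfy $|\epsilon_i+x_i^{\mathrm T}(\alpha_k-\tilde\alpha_k)|\le3$. Lemma 1(b) yields $\|\tilde\alpha_k-\alpha_k\|\le8\kappa/0.455\le R$, completing the induction. ∎

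### S3 | The criterion at the true parameter

Put $N=|I_2|\ge n/4$ and $\pi_k=|\mathcal G_k\cap I_2|/N\ge n_k/(4n)$. Let $\vartheta=(\pi,\alpha,F)$. Unprimed quantities are evaluated at $\vartheta$. Write $\delta'_l=x^{\mathrm T}(\alpha'_l-\tilde\alpha_l)$.

Fix $j,k$, and $x$ with $w_k(x)=1$, and define
$$g_l(t)=f_j\{x^{\mathrm T}(\tilde\alpha_l-\tilde\alpha_k)+t\}-1\{l=k\}\,t^j .$$
Each $g_l$ is 2-Lipschitz and vanishes on $[-L,L]$. In particular,
$$|g_l(t)|\le2(|t|-L)_+.\tag{4}$$

**Lemma 3.** *Condition on a split satisfying the size bounds in Lemma 1(a), and on data in $I_1$ for which the conclusions of Lemma 2 hold. With conditional probability at least $1-C/u$, we have $\vartheta\in\Theta$,*
$$S_{jk}(\vartheta)\le C\sqrt{n_kD}/n\ \text{ for all }j,k,\qquad W(\vartheta)\le Ce^{2\tau^2}\sqrt{u/n}.$$
*Consequently, $\mathcal L(\vartheta)\le C\sqrt D$.*

*Proof.* Fix a unit $v\in\mathcal V$ and, for $i\in I_2$, set
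$$\xi_i=w_k(x_i)(x_i^{\mathrm T}v)^j\psi_j(y_i-x_i^{\mathrm T}\tilde\alpha_k),\qquad \bar\xi_i=w_k(x_i)(x_i^{\mathrm T}v)^j\Psi_{jk}(x_i;\vartheta).$$
The covariates have the same law in all subgroups, so $\sum\mathrm E\xi_i=\sum\mathrm E\bar\xi_i$. Jensen's inequality gives $\sum\mathrm E|\bar\xi_i|^q\le\sum\mathrm E|\xi_i|^q$ for integers $q\ge2$.

For $i\in\mathcal G_l$, the variable $T=\delta_l+\epsilon_i+Z$ has sub-Gaussian norm at most $C$. By (4),
$$|\xi_i|\le|x_i^{\mathrm T}v|^j\,\mathrm E_Z\left[1\{l=k\}|T|^j+2|T|1\{|T|>L\}\right].$$
The Cauchy–Schwarz inequality then gives
$$\sum_i\mathrm E|\xi_i|^q\le q!\,C^q(n_k+ne^{-cL^2})\le 2\,q!\,C^qn_k.$$
By Bernstein's inequality, $|\sum(\xi_i-\bar\xi_i)|\le C(\sqrt{n_kt}+t)$ with probability at least $1-2e^{-t}$. Take $t=CD$ and a union over $j,k$, and the nets. Since $D\le n_k$, the bound on $S_{jk}$ follows.

Next, $(sy_i-t_s(x_i))_+\le|\epsilon_i|$ and $\mathrm Ee^{6\tau|\epsilon_i|}\le2e^{9\tau^2}$. By Chebyshev's inequality, (1) holds at $\vartheta$ with probability at least $1-1/N\ge1-1/u$.

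Finally, for $i\in\mathcal G_l$,
$$\mathrm E\{e^{\zeta(sy_i-t_s)}\mid x_i\}=M(s\zeta)e^{\zeta(sx_i^{\mathrm T}\alpha_l-t_s)}.$$
Averaging over subgroups gives $\mathrm EU_s(\zeta;\vartheta)=0$. On the strip $\tau/2\le\operatorname{Re}\zeta\le3\tau/2$ we have $|\mu_s|\le1$, so independence gives $\mathrm E|U_s|^2\le8e^{9\tau^2/4}/N$. Minkowski's inequality yields $\mathrm EW(\vartheta)^2\le Ce^{4\tau^2}/n$. Markov's inequality completes the proof. ∎

### S4 | Leakage and the error law

Both lemmas in this section are deterministic on the event of Lemma 1. For a trial parameter $\vartheta'$, let $h$ be the density of $F'*N(0,1)$ minus that of $F*N(0,1)$. Put
$$\Delta_k=|\pi'_k-\pi_k|+\|\alpha'_k-\alpha_k\|,\qquad\Delta=\max_k\Delta_k\le1+2R,\qquad\Xi=\sup_te^{\tau|t|}|h(t)|.$$
Let $\Gamma'_l(a)=\mathrm Eg_l(a+\epsilon'+Z)$, where $\epsilon'\sim F'$. Since $F'$ has mean zero, on $\{w_k=1\}$ we have
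$$\Psi_{jk}(x;\vartheta')=\pi'_k(\delta'_k)^j+r'_{jk}(x),\qquad r'_{jk}=\sum_l\pi'_l\Gamma'_l(\delta'_l).\tag{5}$$

**Lemma 4.** *With $\varepsilon=e^{-c\tau L}$, every trial parameter and every unit $v\in\mathcal V$ satisfy*
$$\mathbb P\left[w_k|x^{\mathrm T}v|^j|r'_{jk}-r_{jk}|\right]\le C\{D/n+\varepsilon(K\Delta+\Xi)\}.$$

*Proof.* Decompose
$$r'_{jk}-r_{jk}=\sum_l(\pi'_l-\pi_l)\Gamma'_l(\delta'_l)+\sum_l\pi_l\{\Gamma'_l(\delta'_l)-\Gamma'_l(\delta_l)\}+\sum_l\pi_l(\Gamma'_l-\Gamma_l)(\delta_l).$$
Let $J_l=J(\alpha_l-\tilde\alpha_l,\alpha'_l-\tilde\alpha_l)$.

Outside $J_l$, both $\delta_l$ and $\delta'_l$ lie in $[-L/2,L/2]$. On this interval, only the event $|\epsilon'+Z|>L/2$ contributes to $\Gamma'_l$. Thus $|\Gamma'_l|$ and its Lipschitz constant there are at most $Ce^{-cL^2}\le C\varepsilon$, since $L\ge\tau$. Also, by (4),
$$|(\Gamma'_l-\Gamma_l)(\delta_l)|\le2\Xi\int(|t|-L/2)_+e^{-\tau|t|}dt\le C\varepsilon\Xi.$$

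On $J_l$, we use that $\Gamma'_l$ is 2-Lipschitz and $|\Gamma'_l(a)|\le C(1+|a|)$. Since $\int h=0$, we also have
$$|\Gamma'_l-\Gamma_l|\le2\int|t||h(t)|dt\le C\min(1,\Xi).$$

By (3), $H(J_l)/N\le C(D/n+\varepsilon)$, while $H(I_2)/N\le C$. Apply the Cauchy–Schwarz inequality and Lemma 1(c), on $J_l$ and on $I_2$. The three sums contribute at most
$$C\min(1,K\Delta)(\varepsilon+D/n),\qquad C\Delta(\varepsilon+D/n),\qquad C\{\varepsilon\Xi+\min(1,\Xi)(\varepsilon+D/n)\}.$$
Adding these bounds proves the lemma. ∎

The next lemma shows that the error law is determined with a loss that is only polynomial in $n/m$. The loss does not depend on how closely the regression planes crowd together.

**Lemma 5.** *If $\vartheta,\vartheta'\in\Theta$, then $\Xi\le e^{C\ell}\{\Delta+W(\vartheta)+W(\vartheta')\}$.*

*Proof.* Fix $s$. Put $G(\zeta)=M'(s\zeta)-M(s\zeta)$, which is entire, and $\nu(\zeta)=\mathbb P|\mu_s(x,\zeta)|^2$. Throughout, $\zeta=\rho+\mathrm i\omega$ with $\tau/2\le\rho\le3\tau/2$. By definition,
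$$G(\zeta)\nu(\zeta)=U_s(\zeta;\vartheta)-U_s(\zeta;(\pi,\alpha,F')).$$

*Replacing $(\pi,\alpha)$ by $(\pi',\alpha')$.* Let $q(x)=\max_l|x^{\mathrm T}(\alpha'_l-\alpha_l)|$. Lemma 1(c) gives $\mathbb Pq^2\le CK\Delta^2$. Let $Y=\exp\{\tfrac32\tau(sy-t_s)_+\}$, and define $Y'$ likewise. Since $|t_s-t_s'|\le q$,
$$|\mu_s-\mu'_s|\le K\Delta+2|\zeta|q,\qquad|e^{\zeta(sy-t_s)}-e^{\zeta(sy-t'_s)}|\le|\zeta|q(Y+Y').$$
We also have $|\mu_s|,|\mu'_s|\le1$ and $|M'(s\zeta)|\le2e^{\tau^2}$. By (1), $\mathbb PY^2$ and $\mathbb PY'^2$ are at most $3e^{5\tau^2}$. The Cauchy–Schwarz inequality therefore yields
$$|G|\nu\le|U_s(\zeta;\vartheta)|+|U_s(\zeta;\vartheta')|+e^{C\ell}(1+|\omega|)\Delta.\tag{6}$$

*Bounding $\nu$ from below on average.* For each $x$, the function $\mu_s(x,\cdot)$ is holomorphic and bounded by one on the right half-plane. The term attaining the maximum in $t_s$ gives $\mu_s(x,2\tau)\ge\min_l\pi_l\ge e^{-2\ell}$.

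For a bounded holomorphic function on a half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values (Garnett, 2007, Chapter II). Apply this at the point $2\tau$, on the half-plane to the right of the line with real part $\rho$. Then use $\log\nu\ge\mathbb P\log|\mu_s|^2$. We obtain
$$\frac1\pi\int\frac{2\tau-\rho}{(2\tau-\rho)^2+\omega^2}\log\frac1{\nu(\rho+\mathrm i\omega)}\,d\omega\le4\ell.$$
The integrand is nonnegative.

Let $\langle\cdot\rangle$ denote the area average over the disc with center $\tau+\mathrm i\omega_0$ and radius $\tau/2$. On this disc the Poisson kernel is at least $\tau/\{6\pi(\tau^2+\omega_0^2)\}$. Integrating over $\rho$ and dividing by the area gives
$$\langle\log(1/\nu)\rangle\le96\ell(1+\omega_0^2/\tau^2)\le96\ell+\omega_0^2/8.\tag{7}$$

*Inversion.* Subharmonicity of $\log|G|$ and Jensen's inequality give
$$\log|G(\tau+\mathrm i\omega_0)|\le\langle\log|G|\rangle\le\log\langle|G|\nu\rangle+\langle\log(1/\nu)\rangle.$$
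By (6), (7), and the definition of $W$,
$$|G(\tau+\mathrm i\omega_0)|\le e^{C\ell}(1+\omega_0^2)e^{\omega_0^2/8}\{\Delta+W(\vartheta)+W(\vartheta')\}.$$
Since $\int e^{\zeta t}h(st)\,dt=G(\zeta)e^{\zeta^2/2}$, Fourier inversion gives
$$e^{\tau t}|h(st)|\le\frac1{2\pi}\int|G(\tau+\mathrm i\omega)|e^{(\tau^2-\omega^2)/2}d\omega\le e^{C\ell}\{\Delta+W(\vartheta)+W(\vartheta')\}.$$
Using both signs $s$ completes the proof. ∎

### S5 | Proof of Theorem 1

Work on the events of Lemmas 1 and 3, and take $\vartheta'=\widehat\vartheta$. Then $\mathcal L(\vartheta')\le C\sqrt D$, so
$$S_{jk}(\vartheta')\le C\sqrt{n_kD}/n,\qquad W(\vartheta')\le e^{C\ell}\sqrt{D/n}.$$
Put $\chi_k=\sqrt{n_kD}/n+\varepsilon(K\Delta+\Xi)$. Subtract the local moments at $\vartheta$ and $\vartheta'$, and apply (5) and Lemma 4. For every unit $v\in\mathcal V$,
$$\left|\mathbb P\left[w_k(x^{\mathrm T}v)^j\{\pi'_k(\delta'_k)^j-\pi_k\delta_k^j\}\right]\right|\le C\chi_k.\tag{8}$$

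The pilots are at least $b_n-2R\ge b_n/2$ apart. Lemma 1(b) gives $\mathbb P(1-w_k)\le2\eta$. It also shows that $|x^{\mathrm T}v|\le1/(8\kappa)$ for at most a fraction $1/4+\eta$ of $I_2$. Hence $\mathbb P\{w_k(x^{\mathrm T}v)^2\}\ge c$ for every unit $v\in\mathcal V$.

With $j=0$, (8) gives $|\pi'_k-\pi_k|\le C\chi_k$. With $j=1$, choose $v$ in the direction of
$$z_k=\pi'_k(\alpha'_k-\tilde\alpha_k)-\pi_k(\alpha_k-\tilde\alpha_k)\in\mathcal V$$
to get $\|z_k\|\le C\chi_k$. Now $\pi_k(\alpha'_k-\alpha_k)=z_k-(\pi'_k-\pi_k)(\alpha'_k-\tilde\alpha_k)$ and $\pi_k\ge n_k/(4n)$. Therefore
$$\Delta_k\le C\sqrt{D/n_k}+Ce^{\ell}\varepsilon(K\Delta+\Xi).\tag{9}$$

Lemma 5 gives $\Xi\le e^{C\ell}(\Delta+\sqrt{D/n})$. Since $\varepsilon=\exp(-30c\,c_L\ell)$, a sufficiently large $c_L$ turns (9) into
$$\Delta_k\le C\sqrt{D/n_k}+\tfrac12e^{-\ell}\Delta.$$
Maximizing over $k$ gives $\Delta\le C\sqrt{D/m}$. Substituting back and using $e^{-\ell}\le\sqrt{m/n}$ gives $\Delta_k\le C\sqrt{D/n_k}$.

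For large $C_*$, this error is at most $R$, and $\widehat\alpha_l$ is far from each $k\ne l$. A subject lying in its own fitted band and in no other is classified correctly. By (2) and (3), at most $3\eta n_k$ members of $\mathcal G_k$ fail this requirement. ∎

### S6 | Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* A pilot supported on a block other than $A_*$ is orthogonal to its target, so its norm is at most $R$. The largest pilot has norm at least $b_n/2-R>R$. Hence $\widehat A=A_*$.

Setting coordinates outside $A_*$ to zero does not increase the pilot errors. Lemma 1 and Sections S3–S5 therefore apply with the single candidate $A_*$, and with $D_0=d+\log K+u$ in place of $D$. From now on, all vectors are restricted to $A_*$.

The oracle value $a_k^{\mathrm{or}}$ minimizes
$$\frac12\sum_{i\in\mathcal G_k}(y_i-x_i^{\mathrm T}a)^2+n_k\sum_j\mathrm p(|a_j|,\lambda_1).$$
With probability at least $1-Ce^{-u}$, for all $k$ and $v$,
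$$cn_k\|v\|^2\le\sum_{\mathcal G_k}(x_i^{\mathrm T}v)^2\le Cn_k\|v\|^2,\qquad\sum_{\mathcal G_k}\epsilon_i^2\le Cn_k,\qquad\Big\|\sum_{\mathcal G_k}x_i\epsilon_i\Big\|\le C\sqrt{n_kD_0}.\tag{10}$$
The lower bound follows from Lemma 1(b). The next two bounds follow from the proof of Lemma 1(c), with the union restricted to the $K$ sets $\mathcal G_k$. The last follows from Bernstein's inequality and a net.

Comparing the oracle objective at $a_k^{\mathrm{or}}$ and at $\alpha_k$ now gives
$$\|a_k^{\mathrm{or}}-\alpha_k\|\le C\big(\sqrt{D_0/n_k}+\lambda_1\sqrt{s_0}\big)\le C\sqrt{D_0/n_{\min}}.\tag{11}$$
In particular, the oracle values are at least $b_n/2>\gamma\lambda_2$ apart.

We verify local minimality by the averaging argument of Ma and Huang (2017). Let $\theta$ be close to the oracle estimator $\theta^{\mathrm{or}}$, and let $\bar\theta$ replace each $\theta_i$ by its average over the true subgroup. Between-subgroup penalties are constant in this neighborhood, so $Q_n(\bar\theta)\ge Q_n(\theta^{\mathrm{or}})$.

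For $i\in\mathcal G_k$, (10) and (11) bound both $\|x_i\|$ and the absolute oracle residual by $C\sqrt{n_k}$. Also, $\lambda_1\sqrt d\le n_k$. The loss plus sparsity penalty of subject $i$ is thus locally $Cn_k$-Lipschitz. Moreover,
$$\sum_{i\in\mathcal G_k}\|\theta_i-\bar\theta_i\|\le\frac2{n_k}\sum_{i<i'\in\mathcal G_k}\|\theta_i-\theta_{i'}\|.$$
It follows that
$$Q_n(\theta)-Q_n(\bar\theta)\ge(\lambda_2-2C)\sum_k\sum_{i<i'\in\mathcal G_k}\|\theta_i-\theta_{i'}\|\ge0$$
once $C_1\ge2C$.

So the oracle estimator is a local minimizer. It is eligible in Step 4, because Step 3 classifies at least 97% of subjects correctly. The selected values therefore satisfy
$$\max_k\|a_k-\widehat\alpha_k\|\le\max_k\|a_k^{\mathrm{or}}-\widehat\alpha_k\|+n^{-1/2}.$$
The error bound follows from (11), Theorem 1 with $D_0$, and the triangle inequality. The selected and true memberships each differ from those of Step 3 for at most 3% of subjects, so they agree for at least 94%. ∎

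*Proof of Corollary 1.* Define $\Psi_{jk}(x;\vartheta)$ with $F_l$ in its $l$th term, and let $\Xi$ be the maximum of the corresponding $K$ quantities. Lemmas 1, 2, and 4, and the bound on $S_{jk}$ in Lemma 3, do not use equality of the error laws. They hold for any $\ell\ge\log(en/m)$.

Let $\phi$ be the standard normal density. For any law in $\mathcal F$,
$$e^{\tau|t|}\,\mathrm E\phi(t-\epsilon)\le\mathrm Ee^{\tau|\epsilon|}\,\sup_ze^{\tau|z|}\phi(z)\le e^{C\ell}.$$
Thus $\Xi\le e^{C\ell}$. For $\ell=\log(en)$ and large $c_L$, we get $e^\ell\varepsilon(K\Delta+\Xi)\le1/n$ at every trial parameter.

Apply Lemma 4 to the trial parameter with the true $\pi,\alpha$ and with $F'$ the point mass at zero. Its $S_{jk}$ is at most $S_{jk}(\vartheta)+CD/n$. The modified criterion at the estimate is therefore at most $C\sqrt D$. Inequality (9) follows as before and directly gives the required rate. The classification argument and the proof of Theorem 2 are unchanged. ∎

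### S7 | Proof of Theorem 3

Take $\sigma=1$ and put $r=n/(Km)$, so that $\Lambda^2=\log(er)\le r$. Let $\alpha_2,\ldots,\alpha_K$ be $2b_0$ times the first $K-1$ coordinate vectors. Let $\alpha_1=v$, where $\|v\|\le1/8$ and $v$ is supported on the remaining $d'=d-K+1\ge\max(3,d/2)$ coordinates. The separation is at least $b_0$.

For now, draw memberships independently, with probabilities $\pi_1=2m/n$ and $\pi_l=(1-\pi_1)/(K-1)\ge1/K$ for $l\ge2$. Let $P_v$ be the law of one observation. With $Y\sim N(0,1)$ independent of $x$ and $t=x^{\mathrm T}v$,
$$\chi^2(P_v\|P_0)=\pi_1\mathrm E\big[(e^{tY-t^2/2}-1)^2\varpi\big],\qquad\varpi=\frac{\pi_1\phi(Y)}{\pi_1\phi(Y)+\sum_{l\ge2}\pi_l\phi(Y-x^{\mathrm T}\alpha_l)}.$$
Given $Y$, the variables $t$ and $\varpi$ are independent.

Write $t=\|v\|X$ with $X$ standard normal. We have $|e^a-1|\le|a|\max(1,e^a)$ and $2|tY|\le(X^2+Y^2)/8$. Hence
$$\mathrm E\{(e^{tY-t^2/2}-1)^2\mid Y\}\le C\|v\|^2(1+Y^2)e^{Y^2/8}.\tag{12}$$

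Let $T$ count the indices $l\ge2$ with $|Y-x^{\mathrm T}\alpha_l|\le\Lambda$. Since $\pi_l/\pi_1\ge r/2$,
$$\varpi\le\frac1{1+T\sqrt r/4}\le1\{T=0\}+\frac8{\Lambda(T+1)}.$$
Given $Y$, the variable $T$ is binomial with $K-1$ trials and some success probability $p_Y$. Integrating the normal density over a window of half-width $\min(\Lambda,b_0)$ gives the first bound below, and Markov's inequality gives the second:
$$p_Y\ge c\min(1,\Lambda/b_0)e^{-Y^2/4},\qquad1-p_Y\le(|Y|+2)\min(1,b_0/\Lambda).$$
Both use $b_0\ge1$. For a binomial variable,
$$\mathrm E\{(T+1)^{-1}\mid Y\}\le\frac1{Kp_Y},\qquad\Pr(T=0\mid Y)\le\frac{1-p_Y}{(K-1)p_Y}.$$
As $1/\Lambda\le\min(1,b_0/\Lambda)$, we obtain
$$\mathrm E(\varpi\mid Y)\le C(1+|Y|)e^{Y^2/4}\frac{b_0}{K\Lambda}.$$
Combine this with (12) and $\varpi\le1$. The expectation over $Y$ is finite because $1/8+1/4<1/2$. With $\mathcal K=\max(1,K\Lambda/b_0)$,
$$\mathrm{KL}(P_v^n\|P_0^n)\le n\chi^2(P_v\|P_0)\le Cm\|v\|^2/\mathcal K.$$

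Set $\delta=c_0\min(1,\sqrt{\mathcal Kd/m})$, where $c_0\le1/8$ is small enough that this divergence is at most $(d'\log4)/3$ for $\|v\|\le\delta$. The ball of radius $\delta$ in $\mathbb R^{d'}$ contains at least $4^{d'}$ points at mutual distance at least $\delta/4$. Their coefficient sets are also at Hausdorff distance at least $\delta/4$. By Fano's inequality, for one of these points the estimator has error at least $\delta/8$ with probability at least $1-1/3-1/6=1/2$.

Every subgroup has expected size at least $2m$. By Chernoff's bound, the probability that some subgroup has fewer than $m$ members is at most $Ke^{-m/4}\le1/4$. Hence there is a fixed partition with $n_{\min}\ge m$ under which the error is at least $\delta/8$ with probability at least $1/4$. ∎
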